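# A Bartlett Decomposition for Empirical Auto-Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wishart matrix factorises into independent variables. We establish a counterpart for Toeplitz sample auto-covariance matrices with $N$ lags, estimated from $M$ observations of a Gaussian series. For an auto-regressive spectrum of fixed order $p$, the partial auto-correlations beyond lag $p$ are exactly independent in a continuum version of the ensemble of Kühn and Sollich. We prove that passing to the continuum changes the law by at most $CM\mathrm e^{-cM/N}$ in total variation. For Gaussian AR($p$) data, the scaled sample partial auto-correlations at lags $p+1,\dots,N$ are then asymptotically i.i.d. normal in total variation. This holds for $N\le cM/\ln M$ with the circular estimator and for $N=o(M^{2/3})$ with the ordinary one. For white noise both ranges are optimal, the first up to the constant. At small fixed $\alpha=N/M$, for short-memory Gaussian series with positive spectral density, we obtain the log-determinant and inverse trace of the circular estimate in closed form, up to errors $\mathrm e^{-c/\alpha}$. In that setting Akaike's penalty is correct to all orders in $\alpha$, on average over the fitted orders.

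---

This letter is about the joint law of the sample auto-covariances of a time series when the number $N$ of lags grows with the length $M$ of the record. That law determines the spectrum of the sample auto-covariance matrix, and the behaviour of every auto-regressive fit computed from it. It is poorly understood once $N$ exceeds $\sqrt M$, whereas its analogue for independent observations is known exactly in every dimension.

For independent Gaussian observations the law is Wishart's, and Bartlett's decomposition expresses it through independent variables [2]. Exact formulae for determinants, inverse moments and regression errors follow, and complement the Marčenko–Pastur law [3]. The dimension at which a Gaussian approximation of the whole matrix fails in total variation is also known [4].

For time series and the related Toeplitz ensembles there are existence theorems for limiting spectra [5] and results on extreme eigenvalues [6]. Kühn and Sollich [1] used a Szegő approximation to reduce the spectral problem to Toeplitz matrices $R$ with independent exponential Fourier weights, and treated these by further approximations.

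On the statistical side, Quenouille [7] showed that finitely many sample partial auto-correlations beyond the true order are asymptotically independent normals. Smoothed laws for the first two lags go back to [8]. Daniels [9] obtained the densities (4) below as saddle-point approximations at fixed $N$. The classical theory of growing orders requires $N=o(M^{1/3})$ [10] or $N=o(M^{1/2})$ [11], and there are results for particular statistics such as maxima [12].

The scale $\sqrt M$ is a natural barrier. For white noise, the auto-covariances at lags $j,k,j+k$ have a standardised third cumulant of order $M^{-1/2}$, and the number of such triples is of order $N^2$. We show that, for the circular estimator, passing to partial auto-correlations removes this dependence to all orders in $N/M$.

Let $x_1,\dots,x_M$ be consecutive values of a real, centred, stationary Gaussian process with auto-covariances $\gamma_k$ and spectral density $S(q)=\sum_k\gamma_k\mathrm e^{\mathrm ikq}$. Throughout, $S$ is fixed and strictly positive, and $\sum_k|k|^{1/2}|\gamma_k|<\infty$. The process is AR($p$) if $1/S$ is a cosine polynomial of degree at most $p$. The *ordinary* and *circular* estimators are

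$$
t_k=\frac1M\sum_{b=1}^{M-k}x_bx_{b+k},\qquad t_k^\circ=\frac1M\sum_{b=1}^{M}x_b\,x_{(b+k)\bmod M}.\tag{1}
$$

For a sequence $t$ let $T_n(t)$ be the $n\times n$ matrix $(t_{|k-l|})$. Let $s_n$ be the minimum of $u^{\mathsf T}T_{n+1}(t)u$ subject to $u_0=1$, and let $A_n(z)=\sum u_kz^k$ be the minimiser. These are the residual variance and the filter of the auto-regressive fit of order $n$. The partial auto-correlations $a_n$ are defined by Levinson's recursion

$$
A_n(z)=A_{n-1}(z)-a_nz^nA_{n-1}(1/z),\qquad s_n=(1-a_n^2)s_{n-1}.\tag{2}
$$

One has $\det T_n=s_0\cdots s_{n-1}$. For positive definite sequences, $(t_0,\dots,t_n)$ and $(t_0,a_1,\dots,a_n)$ determine each other, and the former is a polynomial in the latter.

Given a finite measure $m$ on $[0,\pi]$, let $G$ be the gamma random measure with shape $m$, and define a random sequence $t$ by

$$
\mathbb E\,\mathrm e^{-\int f\,\mathrm dG}=\mathrm e^{-\int\ln(1+f)\,\mathrm dm},\qquad t_k=\frac2M\int S(q)\cos(kq)\,G(\mathrm dq).\tag{3}
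$$

Shapes add under independent sums. The total mass of $G$ is a gamma variable, independent of the normalised measure. We need two shapes.

The first, $m_0$, puts mass $\frac12$ at $|q_\mu|$ for each $q_\mu=2\pi\mu/M\in(-\pi,\pi]$. The resulting law $P_0$ is that of $t^\circ$ for the *periodic* Gaussian series, whose covariance is the circulant with eigenvalues $S(q_\mu)$. Apart from the weights at $0$ and $\pi$, it is the ensemble $R$ of [1].

The second is $m_1=M\,\mathrm dq/2\pi$, with law $P_1$. It arises when the Szegő sum of [1] is replaced by its integral.

We can now state the results. Constants $c,C>0$ may depend on $S$ unless called absolute, but never on $N$ or $M$.

**Theorem 1.** *Let $S$ be AR($p$).*

*(a) Under $P_1$ the $a_n$, $n>p$, are independent of one another and of $(t_0,\dots,t_p)$. Their densities on $(-1,1)$ are proportional to*

$$
(1-a^2)^{(M-1)/2}\quad(n\text{ odd}),\qquad(1-a)(1-a^2)^{M/2-1}\quad(n\text{ even}).\tag{4}
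$$

*(b) For $1\le N<M$, the laws of $(t_0,\dots,t_N)$ satisfy*

$$
d_{\rm TV}(P_0,P_1)\le CM\,\mathrm e^{-cM/N}.\tag{5}
$$

By (4), $1-a_n^2$ is Beta$(\frac{M+1}2,\frac12)$ for odd $n$ and Beta$(\frac M2,\frac12)$ for even $n$. The product of two consecutive factors is Beta$(\frac M2,1)$. So under $P_1$ the statistic $M\ln(s_p/s_{p+2j})$ is exactly $\chi^2_{2j}$, however large $j$ is.

**Theorem 2.** *Let $x$ be a stationary Gaussian AR($p$) series, and let $M\to\infty$ with $p<N<M$. Let $D$ be the total variation distance between $\sqrt M\,(a_{p+1},\dots,a_N)$ and a vector of independent standard normals.*

*(i) For the circular estimator, $D\to0$ if $N\le cM/\ln M$.*

*(ii) For the ordinary estimator, $D\to0$ if $N/M^{2/3}\to0$.*

*(iii) For white noise ($p=0$), $D\to1$ if $N\ge CM/\ln M$ in the circular case, and if $N/M^{2/3}\to\infty$ in the ordinary case.*

Within the ranges (i) and (ii), any confidence band or test built from these coefficients can therefore be calibrated on independent normals.

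For the proportional regime put $R=T_N(t^\circ)$ and $\Gamma=T_N(\gamma)$, and compute $s_n,A_n$ from $t^\circ$. Let $\sigma^2=\exp(\frac1\pi\int_0^\pi\ln S)$ be the innovation variance. Let $\mathcal E_n=\frac1\pi\int_0^\pi|A_n(\mathrm e^{\mathrm iq})|^2S(q)\,\mathrm dq$ be the mean square error of the fitted predictor on an independent copy of the process.

**Theorem 3.** *There are absolute constants $c,\alpha_0>0$ with the following property. Let $x$ be Gaussian with $S$ as above, not necessarily auto-regressive, and let $M\to\infty$ with $N/M\to\alpha\in(0,\alpha_0]$. With probability tending to one,*

$$
\frac1N\ln\det R\simeq\ln\sigma^2-\frac\alpha2,\qquad\frac1N\operatorname{Tr}\Gamma R^{-1}\simeq\frac{\mathrm e^{2\alpha}-1}{2\alpha},\tag{6}
$$

$$
\ln s_N\simeq\ln\sigma^2-\alpha,\qquad\frac1N\sum_{n<N}\Big|\frac{\mathcal E_n}{s_n}-\mathrm e^{2n/M}\Big|\simeq0,\tag{7}
$$

*where $\simeq$ means that the two sides differ by at most $\mathrm e^{-c/\alpha}$.*

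For unit white noise, (6) gives the logarithmic and inverse moments of the spectral distribution of $R$. The last relation says that, for all but an exponentially small fraction of the orders, Akaike's criterion $\ln s_n+2n/M$ equals $\ln\mathcal E_n$ up to an exponentially small error. For a Wishart design the corresponding ratio is $(1-n/M)^{-2}$, and finite-sample corrections to the criterion are needed [15].

We begin with Theorem 1(a). It is a high-temperature limit of a theorem of Killip and Nenciu; related limits of tridiagonal models are studied in [14]. We use the following case of their Jacobi model ([13], Theorem 2 and Proposition 5.3, with both exponents $-\frac12$).

Let $\vartheta_1,\dots,\vartheta_n\in[0,\pi]$ have density proportional to $\Delta^\beta$, where $\Delta=\prod_{i<j}|2\cos\vartheta_i-2\cos\vartheta_j|$. Let $(w_i)$ be an independent Dirichlet vector with all parameters $\beta/2$. Then the partial auto-correlations $a_1,\dots,a_{2n-1}$ of the sequence $\sum_iw_i\cos k\vartheta_i$ are independent. The density of $a_k$ is proportional to $(1-a)^{\mu-1}(1+a)^{\nu-1}$, where

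$$
\mu=\nu=\tfrac\beta4(2n-k-1)+\tfrac12\quad(k\text{ odd}),\qquad\mu=\tfrac\beta4(2n-k-2)+1,\quad\nu=\tfrac\beta4(2n-k)\quad(k\text{ even}).
$$

Take $\beta=M/n$ and let $n\to\infty$. These densities tend to (4). Hadamard's inequality, applied in the basis of Chebyshev polynomials, gives $\Delta\le(4n)^{n/2}$. For independent uniform angles $\ln\Delta$ has mean zero, so $\Delta^\beta$ has mean at least one. The density of the $\vartheta_i$ relative to uniform angles is thus at most $(4n)^{M/2}$, and Hoeffding's inequality shows that they equidistribute.

Multiply the $w_i$ by an independent gamma variable of shape $M/2$. They become independent gamma variables of shape $M/2n$, and the Laplace functional of the resulting measure is

$$
\mathbb E\exp\Big\{-\frac M{2n}\sum_i\ln\big(1+f(\vartheta_i)\big)\Big\}\longrightarrow\mathrm e^{-\int\ln(1+f)\,\mathrm dm_1}.
$$

This proves (a) for $S\equiv1$. By (3), the law of $SG$ has density proportional to $\exp\{-\int(1/S-1)\,\mathrm dG\}$ relative to that of $G$. For AR($p$) spectra this is a function of $t_0,a_1,\dots,a_p$ alone, and (a) follows.

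The comparison (5) rests on two facts. The shapes $m_0$ and $m_1$ agree on cosine polynomials of degree below $M$. Moreover, the law of $t$ can absorb a number of derivatives of order $M/N$, gaining a constant factor from each.

To prove the second fact, write $t=(t_0,\dots,t_N)=\int v\,\mathrm dG$ with $v(q)=\frac2MS(q)(\cos kq)_{k\le N}$. Let $\partial_q$ denote the derivative with respect to $t$ in the direction $v(q)$. Test functions $F$ are smooth and bounded, with bounded derivatives.

**Lemma 1.** *There is an integer $L_0\ge7$, depending only on $\max S/\min S$, with the following property. Cut $[0,\pi]$ into $L=L_0N$ equal cells. If $m$ gives mass at least $2$ to every cell, then $|\mathbb E\,\partial_qF(t)|\le\frac12\sup|F|$ for all $q$.*

*Proof.* Put $\omega(u)=N(1+N|u|)^{-2}$, so that $\omega*\omega\le C\omega$ and $\omega^2*\omega^2\le CN\omega^2$. Let $V$ be the de la Vallée Poussin operator that fixes cosine polynomials of degree at most $N$. Its kernel on $[0,\pi]^2$ is bounded by $C\omega(q-q')$, and the derivative of the kernel by $CN\omega(q-q')$.

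Take any probability measures $\pi_i$ on the cells, whose centres we call $y_i$. Let $Uf$ be the step function equal to $\int fS\,\mathrm d\pi_i/\int S\,\mathrm d\pi_i$ on cell $i$. The kernel of $(1-U)V$ is bounded by $C\omega/L_0$. For large $L_0$, a Neumann series shows that $V[1-(1-U)V]^{-1}$ has a kernel bounded by $C\omega$. This operator maps $Uf$ to $f$ whenever $Vf=f$. Applying it to $f=\cos kq$ gives

$$
v(q)=\sum_ic_i(q)\,w_i,\qquad w_i=\int v\,\mathrm d\pi_i,\qquad|c_i(q)|\le\frac CL\,\omega(q-y_i).\tag{8}
$$

Split off from $m$ two parts of unit mass in each cell. Then

$$
G=\sum_iQ_i\pi_i+\sum_jQ_j'\pi_j'+G'',
$$

where the $Q_i,Q'_j$ are unit exponentials, independent of each other and of $\pi,\pi',G''$. Condition on the latter.

By (8), $v(q)=\sum_ic_iw_i$ and $w_i=\sum_jc_{ij}w_j'$, with $|c_{ij}|\le C\omega(y_i-y_j)/L$. Hence

$$
v(q)=\sum_ic_iQ_iw_i-\sum_jd_jw_j',\qquad d_j=\sum_i(Q_i-1)c_ic_{ij}.
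$$

A unit exponential satisfies $\mathbb E\,Qf'(Q)=\mathbb E(Q-1)f(Q)$ and $\mathbb Ef'(Q)=\mathbb Ef(Q)-f(0)$. The $d_j$ do not involve $Q'$, so

$$
|\mathbb E\,\partial_qF|\le\sup|F|\,\Big[\Big(\sum_ic_i^2\Big)^{1/2}+2\sum_j\Big(\sum_ic_i^2c_{ij}^2\Big)^{1/2}\Big].
$$

The first term is at most $C\sqrt{N/L}$. The $j$th summand of the second is at most $CN^{1/2}L^{-3/2}\omega(q-y_j)$. The bracket is therefore at most $CL_0^{-1/2}$, and we take $L_0$ large. ∎

Now interpolate, with $m_\theta=(1-\theta)m_0+\theta m_1$, law $P_\theta$ and mean $\mathbb E_\theta$. Let $r=\lfloor c_1M/N\rfloor$, where $c_1\le1/(8L_0)$. We may assume $r\ge1$, since otherwise (5) is trivial.

Every cell has $m_\theta$-mass at least $M/2L-2\ge M/4L\ge2r$. So $P_\theta$ is an $r$-fold convolution of laws to which Lemma 1 applies. Putting one derivative on each of $j$ factors, we obtain, in the total variation norm of signed measures,

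$$
\|\partial_q^{\,j}P_\theta\|\le2^{-j},\qquad j\le r.\tag{9}
$$

With $\psi_q(u)=\mathbb E_\theta F(t+uv(q))$ one has

$$
\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta F=\int(m_1-m_0)(\mathrm dq)\int_0^\infty\big[\psi_q(u)-\psi_q(0)\big]\frac{\mathrm e^{-u}}u\,\mathrm du.\tag{10}
$$

For complex exponentials $F$ this is (3) combined with Frullani's integral, and it extends by approximation.

Let $|F|\le1$ and expand $\psi_q$ to order $r-1$. By (9), the inner integral equals $\sum_{1\le j<r}\psi_q^{(j)}(0)/j$ up to an error of at most $2^{-r}$. As a function of $q$, the coefficient $\psi_q^{(j)}(0)$ is $S(q)^j$ times a cosine polynomial of degree at most $jN<M$. For constant $S$ these terms therefore contribute nothing to (10).

For AR($p$) spectra, $S$ is bounded and analytic in a strip $|\operatorname{Im}q|\le\eta$. By (9) and Bernstein's bound for trigonometric polynomials, $|\psi_q^{(j)}(0)|\le C^j\mathrm e^{\eta jN}$ in this strip. This is at most $\mathrm e^{\eta M/2}$ if $c_1$ is small. Only Fourier coefficients at non-zero multiples of $M$ contribute to (10), so each term contributes at most $CM\mathrm e^{-\eta M/2}$. Altogether

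$$
|\mathbb E_1F-\mathbb E_0F|\le M2^{-r}+CM^2\mathrm e^{-\eta M/2},
$$

which proves (5).

We turn to Theorem 2(i). Expanding (4) shows that the squared Hellinger distance between $\sqrt Ma_n$ and a standard normal is $O(1/M)$. Under $P_1$, therefore, $D=O(\sqrt{N/M})$. By (5), assertion (i) holds for the periodic series. It remains to show that the vector of Fourier moduli $|\hat x_\mu|$, which determines $t^\circ$, has asymptotically the same law for the stationary and the periodic series.

Both precision matrices are banded, the periodic one cyclically, and have spectra in $[1/\max S,1/\min S]$. They differ only in entries with both indices among the first and last $p$ sites. Call the vector of these $2p$ values $x_\partial$. The likelihood ratio of the stationary to the periodic law is then the ratio $\Lambda_M(x_\partial)$ of the two marginal densities. Both marginals converge to non-degenerate Gaussians. So $\Lambda_M$ converges locally uniformly to a function of mean one under the periodic limit.

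Under the periodic law, condition on the moduli. The phases are independent, so $x_\partial$ is a sum of independent centred vectors of size at most $C\max_\mu|\hat x_\mu|/\sqrt M$, with $\hat x$ the unitary transform. This bound tends to zero in probability. The conditional covariances are values of $t^\circ$, and converge in probability to the unconditional limits.

The central limit theorem and Fatou's lemma give $\mathbb E[\Lambda_M\mid\text{moduli}]\ge1-o(1)$ in probability. The total variation distance between the two laws of the moduli is $\mathbb E\,(1-\mathbb E[\Lambda_M\mid\text{moduli}])_+$, and so tends to zero. This proves (i).

For (ii) we compare the two estimators on the same stationary series, with $N\le M^{2/3}$. Let $y$ and $z$ be the vectors of the first and last $N$ observations, and set

$$
\tau_k=M\big[(1-\theta)t_k+\theta t_k^\circ\big]=Mt_k+\theta\,y^{\mathsf T}D_kz,\qquad0\le k\le N.
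$$

The matrix $D_k$ has $k$ ones on a single diagonal, and different $k$ use different diagonals. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The next lemma replaces (9), and is proved by a Malliavin-type integration by parts.

**Lemma 2.** *There is a function $\chi\in[0,1]$ of $x_{N+1},\dots,x_{M-N}$, equal to one with probability tending to one, with the following property. If $|F|\le1$, $j\le3$, and the $j$-tensor $H$ depends only on the first and last $2N$ observations, then, uniformly in $\theta$,*

$$
\big|\mathbb E\,\chi\,H\cdot\nabla^jF(\tau)\big|\le CM^{-j/2}\big(\mathbb E\|H\|_2^2\big)^{1/2}.\tag{11}
$$

*Proof.* Choose three intervals of $\lfloor M/10\rfloor$ sites, at distance at least $M/10$ from each other and from the ends. For one such interval $I$ let

$$
J_{bk}=\partial\tau_k/\partial x_b=x_{b+k}+x_{b-k},\qquad b\in I.
$$

We first show that the least singular value $\varsigma$ of $J$ exceeds $2c\sqrt M$ with probability tending to one.

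Let $X(q)=\sum x_b\mathrm e^{\mathrm ibq}$, summed over the sites within distance $N$ of $I$. Let $X_\pm$ be its first and last $2N$ terms. For $u\in\mathbb R^{N+1}$ put $\hat u(q)=2\sum u_k\cos kq$. The Fourier coefficients of $\hat uX$ with index in $I$ form $Ju$, and the others are coefficients of $\hat uX_\pm$. Thus

$$
|Ju|^2\ge\frac1{2\pi}\int_{-\pi}^\pi\hat u^2\,\big(|X|^2-|X_+|^2-|X_-|^2\big)\,\mathrm dq.
$$

The bracket has mean at least $|I|\min S-4N\max S$. Its fluctuating part may be replaced by its Fourier partial sum $W$ of degree $2N$. Each $W(q)$ is a centred Gaussian quadratic form of variance at most $CNM$, so $\mathbb EW(q)^6\le C(NM)^3$. Nikolskii's inequality $\sup W^6\le CN\int W^6$ gives $\mathbb E\sup(W/M)^6\le CN^4/M^3\to0$. This proves the claim about $\varsigma$.

Let $\chi_I$ be a Lipschitz function of $\varsigma/(c\sqrt M)$ with values in $[0,1]$, equal to zero below $1$ and to one above $2$. For a unit vector $u$ define a vector field on $\mathbb R^I$ by

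$$
Y=\chi_IJw,\qquad w=(J^{\mathsf T}J)^{-1}u.
$$

Then $Y\cdot\nabla_I[F(\tau)]=\chi_I\,u\cdot\nabla F(\tau)$. Where $\chi_I\ne0$ we have $|w|\le C/M$ and $|Jw|\le C/\sqrt M$. With $\Pi$ the projection onto the range of $J$,

$$
\mathrm d(Jw)=(1-\Pi)(\mathrm dJ)w-J(J^{\mathsf T}J)^{-1}(\mathrm dJ)^{\mathsf T}Jw.
$$

As linear maps of $\mathrm dx$, the terms $(\mathrm dJ)w$ and $(\mathrm dJ)^{\mathsf T}Jw$ have Hilbert–Schmidt norms at most $2\sqrt M|w|$ and $2\sqrt{N+1}\,|Jw|$. Also, $\varsigma$ is $2\sq{N+1}$-Lipschitz. Hence $|Y|^2+\|\nabla_IY\|_2^2\le C/M$.

Let $\Omega$ be the precision matrix, and condition on the sites outside $I$. Integration by parts replaces $\chi_I\,u\cdot\nabla F$ by $F\,\xi_I\cdot u$, where $\xi_I\cdot u=Y\cdot(\Omega x)_I-\operatorname{div}Y$. The conditional second moment of $\xi_I\cdot u$ equals the conditional mean of $Y^{\mathsf T}\Omega Y+\operatorname{Tr}(\nabla_IY)^2$, and so is at most $C/M$.

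Both $\xi_I$ and $\chi_I$ depend only on sites within distance $N$ of $I$. Take $\chi$ to be the product of the three cut-offs, and remove one derivative in each of $j$ intervals. The left side of (11) is then at most $\mathbb E|H(\xi_{I_1},\dots,\xi_{I_j})|$. Cauchy–Schwarz and successive conditioning complete the proof. ∎

We apply the lemma to

$$
\frac{\mathrm d}{\mathrm d\theta}\,\mathbb E\,\chi F(\tau)=\sum_k\mathbb E\Big[\chi\,y^{\mathsf T}D_kz\,\frac{\partial F}{\partial\tau_k}\Big].
$$

Given the middle $M-2N$ observations, $y$ and $z$ are independent Gaussians. Their covariances $\Sigma,\Sigma'$ have bounded norm, and their means $\bar y,\bar z$ are bounded linear functions of the $p$ adjacent observations. Write

$$
y^{\mathsf T}D_kz=(y-\bar y)^{\mathsf T}D_k(z-\bar z)+H^{(1)}_k.
$$

Each $H_k^{(1)}$ is a sum of at most $2p$ products of two Gaussians of bounded variance. So $\mathbb E\|H^{(1)}\|_2^2\le CN$.

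In the centred term we integrate by parts once in $y$ and once in $z$. This produces $H^{(2)}\cdot\nabla^2F+H^{(3)}\cdot\nabla^3F$, where

$$
H^{(2)}_{jk}=\theta\operatorname{Tr}(D_j^{\mathsf T}\Sigma D_k\Sigma'),\qquad H^{(3)}_{ijk}=(J_y^{\mathsf T}\Sigma D_k\Sigma'J_z)_{ij},
$$

with $(J_y)_{bi}=\partial\tau_i/\partial y_b$, and likewise for $J_z$. The $D_j$ are orthogonal and satisfy $\|D_j\|_2^2\le N$. Bessel's inequality therefore gives $\|H^{(2)}\|_2^2\le CN^3$.

The entries of $J_y^{\mathsf T}J_y$ are quadratic forms of variance at most $CN$, and its mean has operator norm at most $CN$. So $\mathbb E\|J_y^{\mathsf T}J_y\|_2^2\le CN^3$, and the same holds for $J_z$. It follows that

$$
\mathbb E\|H^{(3)}\|_2^2\le CN\,\mathbb E\big[\|J_y^{\mathsf T}J_y\|_2\|J_z^{\mathsf T}J_z\|_2\big]\le CN^4.
$$

By (11), the total variation distance between $t$ and $t^\circ$ on lags up to $N$ is at most

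$$
C\Big(\frac{N^{1/2}}{M^{1/2}}+\frac{N^{3/2}}M+\frac{N^2}{M^{3/2}}\Big)+o(1).
$$

Together with (i), this proves (ii).

For (iii) take $S\equiv1$, and note that $D$ is non-decreasing in $N$. In the ordinary case we may thus assume $N\le M^{3/4}$.

The quadratic forms $\tau_1,\dots,\tau_N$ are centred and uncorrelated. Their variances are $M-k$ at $\theta=0$ and $M$ at $\theta=1$. Their matrices have norm at most one, so all fourth cumulants are $O(M)$. Hence $\sum_{k\ge1}\tau_k^2$ has variance $O(NM^2)$. Since $\tau_0=M+O_P(\sqrt M)$,

$$
M^2\sum_{k=1}^N(\tau_k/\tau_0)^2=\sum_{k=1}^N\operatorname{Var}\tau_k+O_P(M\sqrt N).
$$

The left side is a function of $a_1,\dots,a_N$. Its centrings for the two estimators differ by $N(N+1)/2\gg M\sqrt N$. So the two laws are asymptotically singular, and (i) gives the assertion.

In the circular case take $N=\lceil KM/\ln M\rceil$ with $K$ large. Under both $P_0$ and $P_1$, the variable $t_0$ has the same law and is independent of the $a_n$. It therefore suffices to separate $P_0$ from $P_1$ by any function of $t$. We shall use the Poincaré inequality

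$$
\operatorname{Var}F(t)\le\mathbb E\int(\partial_qF)^2\,G(\mathrm dq).\tag{12}
$$

It follows by tensorising the inequality $\operatorname{Var}f(Q)\le\mathbb E\,Qf'(Q)^2$ for gamma variables, and approximating $v$ by step functions.

Put $g_k=\int\cos kq\,\mathrm dG$, $h_k=\min(k,N-k)/N^2$ for $0\le k\le N$, and $r=\lceil2M/N\rceil$. The separating statistic is

$$
Z=\sum_{k_1+\dots+k_r=M}\ \prod_{i=1}^rh_{k_i}g_{k_i}.
$$

The joint cumulant of $g_{k_1},\dots,g_{k_j}$ is $(j-1)!\int\prod_i\cos(k_iq)\,\mathrm dm$. It is non-negative for $m_1$, and at least as large for $m_0$. For $j=r$ and $\sum k_i=M$, the excess is at least $(r-1)!\,2^{-r}M$.

Consider the tuples whose $i$th partial sum lies within $N/20$ of $iM/r$ for every $i$. There are at least $(N/20)^{r-1}$ of them, and each has all $h_{k_i}\ge1/(5N)$. The moment–cumulant formula gives

$$
\mathbb E_0Z-\mathbb E_1Z\ge(r-1)!\,200^{-r}\ge(cr)^r.
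$$

To bound the variance, let $\kappa(q,y)=\sum_kh_k\mathrm e^{\mathrm iky}\cos kq$. Then $Z$ is the $M$th Fourier coefficient of $y\mapsto(\int\kappa(q,y)\,G(\mathrm dq))^r$. We have $|\kappa|\le1$. Two summations by parts give $|\kappa|\le C\sum_\pm(1+N|y\pm q|)^{-2}$, with distances taken modulo $2\pi$. Thus $\int|\kappa|\,\mathrm dy\le C/N$, and $\int|\kappa|\,\mathrm dm\le Cr$ for both shapes.

Put $Y(y)=\int|\kappa(q,y)|\,G(\mathrm dq)$. By (3), $\mathbb E\,\mathrm e^{Y/2}\le\mathrm e^{Cr}$. By (12) and Cauchy–Schwarz, under either law,

$$
\operatorname{Var}Z\le\frac{Cr^2}N\int_{-\pi}^\pi\mathbb E\,Y(y)^{2r-1}\,\mathrm dy\le\frac{(Cr)^{2r}}N.
$$

The ratio of the variance to the squared gap is at most $\mathrm e^{Cr}/N$, which tends to zero for large $K$. This completes the proof of Theorem 2.

For fixed $\alpha$ the two ensembles are therefore asymptotically singular. Their spectra nevertheless stay exponentially close, and this leads to Theorem 3. In the ensembles (3), let $\ell_n(\lambda)$ be the value of $\ln s_n$ for the sequence $t+\lambda\gamma$. It is non-increasing in $n$ and concave in $\lambda\ge0$. With $R=T_N(t)$,

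$$
\sum_{n<N}\ell_n(\lambda)=\ln\det(R+\lambda\Gamma),\qquad X_n:=\ell_n'(0)=\mathcal E_n/s_n.
$$

In particular $\sum_{n<N}X_n=\operatorname{Tr}\Gamma R^{-1}$. By concavity, all the differences below are non-negative. The inequality $u-\ln(1+u)\le u^2/2$ then gives

$$
\sum_{n<N}\Big|X_n-\frac{\ell_n(\lambda)-\ell_n(0)}\lambda\Big|\le\frac\lambda2\operatorname{Tr}(\Gamma R^{-1})^2.\tag{13}
$$

Take $S\equiv1$ until further notice, so that constants are absolute. We claim that, uniformly for $n\le M$,

$$
\mathbb E_1\ell_n(0)=-n/M+O(1/M),\qquad\mathbb E_1X_n=\mathrm e^{2n/M}+o(1).\tag{14}
$$

The first relation follows from the exact $\chi^2$ law and the gamma law of $t_0$.

For the second, put $u_n=\mathbb E_1|A_n(\mathrm e^{\mathrm iq})|^2/s_n$ and $w_n=\mathbb E_1A_n(\mathrm e^{\mathrm iq})^2/s_n$. By (4), the mean of $a_n^2/(1-a_n^2)$ is $1/M+O(M^{-2})$. The mean of $a_n/(1-a_n^2)$ is $0$ for odd $n$ and $-1/(M-2)$ for even $n$. Independence and (2) give

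$$
u_n=\Big(1+\frac2M+O(M^{-2})\Big)u_{n-1}+\frac2M\mathbf 1_{n\text{ even}}\operatorname{Re}\big(\mathrm e^{-\mathrm inq}w_{n-1}\big).
$$

Since $|w_n|\le u_n$ and $u_0=M/(M-2)$, the $u_n$ are bounded. Then (2) also gives $|w_n-w_{n-1}|\le C/M$. By summation by parts, the oscillating terms contribute $O(1/(M|\sin q|))$ in total. Integration over $q$ proves (14).

Next we control small eigenvalues, for all $n\le2N$. Use the cells of Lemma 1 with $2N$ in place of $N$. Write $T_n=\sum_i\zeta_iB_i$, where $\zeta_i$ is $2L/M$ times the $G$-mass of cell $i$. Here $B_i\ge0$ is $1/L$ times an average of the matrices $(\cos(k-l)q)_{k,l}$ over that cell, so $\operatorname{Tr}B_i=n/L$.

For a real unit vector $u$, the function $f=|\sum_ku_k\mathrm e^{\mathrm ikq}|^2$ satisfies Bernstein's inequality $\int_0^\pi|f'|\le2N\pi$. Hence $\sum_iu^{\mathsf T}B_iu\ge1-\pi/L_0\ge\frac12$. Applying Jensen's inequality to each eigenvector of $T_n$, we find

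$$
\operatorname{Tr}T_n^{-2}\le\frac{8n}L\sum_i\zeta_i^{-2}.\tag{15}
$$

Under $P_0$ and $P_1$ the $\zeta_i$ are independent, and $\mathbb E\zeta_i^{-4}\le C$ if $\alpha_0$ is small. The right side of (15) is thus at most $Cn$, both in mean and with probability tending to one.

Now apply (10) to $F=\operatorname{Tr}\phi(T_n)$, where $\phi$ is smooth and increases from $0$ to $1$ on a compact interval. The matrix $T_n(v(q))$ is non-negative and has rank at most two. By interlacing, $u\mapsto F(t+uv(q))$ has total variation at most two. With $r$ as in (9), this gives $\int|\psi_q^{(r+1)}|\,\mathrm du\le2^{1-r}$.

The Taylor terms up to order $r$ cancel as before, so $|\mathbb E_1F-\mathbb E_0F|\le2^{1-r}M$. The mean numbers of eigenvalues below any level $y$ therefore differ by at most $M\min(2^{1-r},Cy^2,1/y)$. The last two bounds come from (15) and from $\mathbb E\operatorname{Tr}T_n=n$. Integrating against $\mathrm dy/(y+\lambda)$ compares the means of $\ln\det(T_n+\lambda)$ to within $C2^{-r/2}M$.

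By (12) and Cauchy–Schwarz, this log-determinant has variance at most $(2n/M)\,\mathbb E\operatorname{Tr}T_n^{-1}\le CN$. This holds first for $\lambda>0$, and then for $\lambda=0$ by a limit. So for a suitable $\epsilon=\mathrm e^{-c/\alpha}$, and for each $n\le2N$ and $\lambda\in[0,1]$, with $P_0$-probability tending to one,

$$
\Big|\sum_{k<n}\big(\ell_k(\lambda)-\mathbb E_1\ell_k(\lambda)\big)\Big|\le\epsilon^2M.\tag{16}
$$

Cut the orders into blocks of length $\lfloor\epsilon M\rfloor$. Their number stays bounded as $M\to\infty$, and $\epsilon\ll\alpha$ if $\alpha_0$ is small. By (16), the block averages of $\ell_k$ and $\mathbb E_1\ell_k$ differ by $O(\epsilon)$.

Monotonicity traps $\ell_n(0)$ between the averages over the neighbouring blocks; in the first block we use $\ell_0(0)\to0$ as the upper bound. With (14), this gives $\ell_n(0)=-n/M+O(\epsilon)$ for all $n\le3N/2$. The first relations in (6) and (7) follow.

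Since $\ell_n(0)\le\ell_n(\lambda)\le\ln(t_0+1)$, both monotone sequences are bounded in this range. Each therefore differs from its block averages by $O(\epsilon M)$ in total, and

$$
\sum_{n<N}|\ell_n(\lambda)-\mathbb E_1\ell_n(\lambda)|\le C\epsilon M.
$$

Use this at $\lambda=0$ and $\lambda=\sqrt\epsilon$, together with (13) and (15) under both laws. The result is $\sum_{n<N}|X_n-\mathbb E_1X_n|\le C\sqrt\epsilon\,M$. After decreasing $c$ and $\alpha_0$, (14) gives the other two relations. Theorem 3 is proved for white noise.

For general $S$ under $P_0$, mark with a superscript $0$ the white-noise quantities built from the same $G$. Given $\eta>0$, uniform approximation and the Fejér–Riesz theorem provide real polynomials $B_\pm$, of degree at most some $d$, such that $B_\pm(0)=1$ and $|B_\pm|^2\le\mathrm e^\eta(S/\sigma^2)^{\pm1}$ on the circle. Multiplying optimal filters by $B_\pm$ gives

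$$
\ell^0_{n+d}(\lambda)-\eta\le\ell_n(\lambda)-\ln\sigma^2\le\ell^0_{n-d}(\lambda)+\eta,\qquad n\ge d.
$$

Also, $|\ell_n-\ell_n^0|\le\max|\ln S|$ for every $n$. These bounds transfer the statement about $s_N$. Since $\ell_n^0$ is monotone and bounded, they also show that, for each fixed $\lambda\in[0,1]$,

$$
\frac1N\sum_{n<N}|\ell_n(\lambda)-\ln\sigma^2-\ell_n^0(\lambda)|\to0\quad\text{in probability}.
$$

The min–max principle gives $\operatorname{Tr}(\Gamma R^{-1})^2\le(\max S/\min S)^2\operatorname{Tr}(R^0)^{-2}$. Apply (13) to both spectra, and let first $M\to\infty$ and then $\lambda\to0$. This yields $N^{-1}\sum_{n<N}|X_n-X_n^0|\to0$ in probability. So (6) and (7) hold for the periodic series, with absolute constants.

The last step is contiguity, in the spirit of [16]. The stationary and periodic covariance matrices have spectra in $[\min S,\max S]$. Their difference has Hilbert–Schmidt norm at most $\sum_k|k|^{1/2}|\gamma_k|$. The relative entropy of the two Gaussian laws is therefore bounded. Events whose probability tends to one for the periodic series thus do so for the stationary series as well. This completes the proof of Theorem 3.

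The closed forms can be checked against a formal moment expansion, which plays no part in the proofs. The Toeplitz limit law has fourth and sixth moments $8/3$ and $11$ [17]. Adding the higher cumulants of the exponential weights, one finds the moments of $\lambda-1$ of orders two to six to be

$$
\alpha,\qquad2\alpha^2,\qquad\tfrac83\alpha^2+6\alpha^3,\qquad\tfrac{50}3\alpha^3,\qquad11\alpha^3,
$$

up to $O(\alpha^4)$. In the series for $\ln\lambda$ the terms in $\alpha^2$ and $\alpha^3$ cancel. The series for $1/\lambda$ gives $1+\alpha+\frac23\alpha^2+\frac13\alpha^3$. Both agree with (6).

The approximate density of [1] gives $\ln(1-\alpha/2)$ and $1/(1-\alpha)$ for the same two quantities, and so matches (6) to first order only. The formulae (6) cannot be exact for every $\alpha$: at $N=M$ the matrix $R$ is circulant, and its logarithmic moment tends to minus Euler's constant rather than $-\frac12$.

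We have not obtained the spectral density itself in closed form. Theorem 3 concerns the circular estimator, and we make no such claim for the ordinary one or for the non-Toeplitz estimator from which [1] starts. Non-Gaussian series and the best constant in Theorem 2(i) are also not treated. Within the ranges of Theorem 2, however, every question about the spectrum of a Gaussian white-noise sample auto-covariance matrix reduces asymptotically to one about $t_0$ and the independent variables (4).
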